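\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Hk}{\mathscr{H}}
\newcommand{\Bk}{\mathscr{B}}
\newcommand{\V}{\mathscr{V}}
\newcommand{\Lone}{\mathscr{L}^1}
\newcommand{\Linf}{\mathscr{L}^\infty}
\newcommand{\eps}{\varepsilon}
\newcommand{\tp}{{\mathsf{T}}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{The Sample Complexity of Kernel-Based System Identification with Designed Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
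\maketitle

\begin{abstract}
Kernel-based identification estimates an impulse response by regularized least squares in a stable reproducing kernel Hilbert space (RKHS). For bounded inputs, this estimate exists and is unique. This paper determines how many output samples make it accurate, and whether any other method needs substantially fewer. We assume that the impulse response lies in the unit ball of the RKHS, the input has amplitude at most one, the measurement errors are independent and Gaussian with variance $\sigma^2$, and both the input and the sampling instants can be designed. For every stable Mercer kernel, in discrete or continuous time, the number of samples necessary and sufficient for an $\Lone$ error $\eps$ with confidence $1-\delta\ge 7/8$ is
\[
d+\sigma^2\eps^{-2}\,d\,\big(d+\ln(1/\delta)\big),
\]
up to universal constant factors in this number and in $\eps$. Here $d$ is the smallest dimension of a linear model that approximates the ball within $\eps$. The lower bound holds for all estimators and for all randomized and adaptive experiments. The upper bound is attained by the standard kernel-based estimate, with the given kernel, a deterministic binary input, and a suitable uniform sampling period. For the continuous-time stable spline kernel of order $q$ and fixed $\sigma>0$ and $\delta$, the optimal error from $n$ samples is therefore of order $n^{-q/(2q+2)}$.
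\end{abstract}

\section{Introduction}
System identification builds models of dynamical systems from input-output records, and the quality of a model depends on the experiment as well as on the estimator \cite{ljung}. For a linear time-invariant system, the $\Lone$ norm of the impulse response error is the largest simulation error that an input of unit amplitude can produce. It is thus the measure of accuracy that corresponds to bounded-input-bounded-output (BIBO) stability. The difficulty of identification has long been related to the widths of the model class \cite{zames}. Under adversarial noise, optimal $\Lone$ identification is known to require exponentially long experiments \cite{poolla}.

The \emph{kernel-based} approach of Pillonetto and De Nicolao \cite{pdn} describes the model class by a reproducing kernel Hilbert space (RKHS) of stable impulse responses, and it treats discrete and continuous time alike \cite{survey}. Khosravi and Smith \cite{ks} proved that the resulting estimate exists and is unique when the kernel is integrable and the input is bounded. Stability of the kernel, which is a weaker requirement \cite{bp}, is in fact sufficient \cite{carmeli,pb}. The smaller class of diagonally square root integrable kernels is studied in \cite{dsri}. Results on accuracy are less general. Consistency conditions are given in \cite{consistency}. The closest work to the present paper is that of Pillonetto and Scampicchio \cite{ps}, who obtained $\ell^2$ error bounds and order optimality for stable spline estimators and their generalizations under white noise input. Rates for discrete-time classes with a prescribed decay appear in \cite{gold}, and constrained input design for finite impulse responses is treated in \cite{tu,muchen}.

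Related questions have been studied for abstract linear measurements. For errors in a Hilbert norm, optimal noisy measurements are a classical subject \cite{plaskota}, and the minimax risk over an ellipsoid is known up to constants for a given random design \cite{pathak}. For a given deterministic design, linear estimates are minimax up to logarithmic factors for a family of losses that includes $\ell^1$ \cite{jn}. When the measurements can be chosen, the error norm matters greatly. On a Hilbert ball with exact data, adaptation and randomization do not improve the rate of convergence in a Hilbert norm, but in the uniform norm they can improve its exponent by $1/2$ \cite{knu}.

It remains to ask how much data a general stable kernel requires, and whether the estimate of \cite{ks} uses these data efficiently. This paper answers both questions for systems in the unit ball of the RKHS, with independent Gaussian noise, bounded inputs, and freely chosen sampling instants. We show that, up to universal constants, the kernel affects the required number of output samples only through the Kolmogorov widths of this ball in $\Lone$. Moreover, no estimator and no feedback experiment improves on the kernel-based estimate with a well-chosen binary input by more than universal factors in accuracy and sample size. The bounds match without logarithmic gaps, and they need no integrability of the kernel and no assumption on its eigenvalues or its rate of decay. They count samples, and we show that the same law cannot hold for the duration of the experiment.

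The proof rests on a spectrally truncated form of the change of density due to Lewis \cite{lewis}, in the spirit of the little Grothendieck theorem \cite{pisier}. A single density yields both a good input and a difficult random system. For the input, we use Gaussian sign rounding \cite{nesterov}, which was applied to input design in \cite{manchester}, and the barrier method of \cite{bss} with a weighted potential as in \cite{cdku}. The use of Gaussian measures to bound adaptive randomized methods from below follows \cite{heinrich}.

\section{Notation and Preliminaries}
The time set $\T$ is $\Z_+$ with the counting measure or $\R_+$ with the Lebesgue measure, so integrals over $\T$ are sums in discrete time. The spaces $\Lone$ and $\Linf$ over $\T$ have norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$. For $v\in\Linf$ and $g\in\Lone$, we put $L_v(g)=\int_\T v_sg_s\dd s$. For a finite-dimensional vector $x$, the Euclidean and $\ell^1$ norms are $|x|$ and $|x|_1$. The symbols $\I$, $*$ and $\preceq$ denote the identity, the adjoint and the semidefinite order. We write $a\asymp b$ when $a/b$ stays between two positive constants.

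Two standard inequalities are used. First, if $\xi$ is a standard Gaussian vector and $\varphi$ is Lipschitz with constant $\Lambda$, then, for $s>0$ and either sign \cite[Ch.~5]{blm},
\begin{equation}\label{eq:conc}
\Prob\big[\pm(\varphi(\xi)-\E\varphi(\xi))\ge s\big]\le e^{-s^2/(2\Lambda^2)}.
\end{equation}
Second, for probability measures $\Prob_0,\Prob_1$ and an event $F$, the Bretagnolle--Huber inequality \cite[Ch.~14]{ls} states that
\begin{equation}\label{eq:bh}
\Prob_0[F]+\Prob_1[F^c]\ge\tfrac12\exp\big(-\mathrm{KL}(\Prob_0\|\Prob_1)\big),
\end{equation}
where $\mathrm{KL}$ is the Kullback--Leibler divergence.

\section{Kernel-Based System Identification}
Let a system with impulse response $g\in\Lone$ be driven by a known input $u$, defined on the whole time axis, with $|u_t|\le1$. Sampling the output at $t_1,\ldots,t_n$ gives
\begin{equation}\label{eq:data}
y_i=L_{v_i}(g)+w_i,\qquad i=1,\ldots,n,
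\end{equation}
where $v_i=(u_{t_i-s})_{s\in\T}$. The errors $w_i$ are independent centered Gaussian variables with standard deviation $\sigma\ge0$.

\begin{definition}[\cite{survey}]
A \emph{Mercer kernel} is a symmetric positive semidefinite function $k:\T\times\T\to\R$, required to be continuous when $\T=\R_+$. Its RKHS is denoted by $\Hk$, and the closed unit ball of $\Hk$ by $\Bk$. The kernel is \emph{stable} if $\Hk\subseteq\Lone$, and \emph{integrable} if $\int_\T\int_\T|k(s,t)|\dd s\dd t<\infty$.
\end{definition}

Put $y=(y_i)_{i=1}^n$ and $Lf=(L_{v_i}(f))_{i=1}^n$. For a weight $\lambda>0$, the \emph{kernel-based estimate} solves
\begin{equation}\label{eq:est}
\min_{f\in\Hk}\ |Lf-y|^2+\lambda\|f\|_\Hk^2 .
\end{equation}

\begin{theorem}[\cite{ks,carmeli,pb}]\label{thm:known}
If $k$ is a stable Mercer kernel, then $\rho:=\sup_{g\in\Bk}\|g\|_1$ is finite. Hence $L:\Hk\to\R^n$ is bounded, and \eqref{eq:est} has the unique solution $g^\star=(L^*L+\lambda\I)^{-1}L^*y$.
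\end{theorem}

The finiteness of $\rho$ follows from the closed graph theorem, since convergence in $\Hk$ implies pointwise convergence. We compare $g^\star$ with the following class of competitors.

\begin{definition}\label{def:proc}
A \emph{procedure with $n$ samples} has a random seed, independent of the noise. For $i=1,\ldots,n$, it selects $v_i\in\Linf$ with $\|v_i\|_\infty\le1$ as a function of the seed and $y_1,\ldots,y_{i-1}$, and it observes \eqref{eq:data}. It then returns $\hat g\in\Lone$ as a function of the seed and $y$. These functions are measurable and are defined for all data. The procedure is \emph{$(\eps,\delta)$-accurate} if
\[
\Prob_g\big[\|\hat g-g\|_1>\eps\big]\le\delta,\qquad\forall g\in\Bk,
\]
where $\Prob_g$ is the law of the seed and the data when the system is $g$. The \emph{sample complexity} $N(\eps,\delta)$ is the least $n\in\Z_+$ for which such a procedure exists.
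\end{definition}

This class contains every experiment in which a bounded input and the sampling instants are chosen at random or by feedback from earlier samples. The normalizations lose nothing: an amplitude bound $U$ and a ball of radius $R$ amount to replacing $(\eps,\sigma)$ by $(\eps/R,\sigma/(UR))$. Our question is now \emph{how large is $N(\eps,\delta)$, and does \eqref{eq:est} attain it?}

\section{Sample Complexity and Optimality}\label{sec:main}
Throughout this section, $k$ is a stable Mercer kernel. The answer involves the inverse function of the Kolmogorov widths of $\Bk$.

\begin{definition}[\cite{pinkus}]
For $\eps>0$, the \emph{Kolmogorov dimension} $d(\eps)$ is the least dimension of a subspace $\V\subseteq\Lone$ such that $\inf_{f\in\V}\|g-f\|_1\le\eps$ for all $g\in\Bk$.
\end{definition}

Note that $d(\eps)=0$ exactly when $\rho\le\eps$. The main theorem requires several lemmas. The first reduces the problem to finitely many time cells, and it shows that $d(\eps)$ is always finite.

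\begin{lemma}\label{lem:cells}
For each $\kappa>0$, there are an integer $m\ge1$ and a length $h>0$, with $h=1$ if $\T=\Z_+$, such that the cells $I_j=[(j-1)h,jh)\cap\T$ and the operator $\Pi g=\sum_{j=1}^m h^{-1}\big(\int_{I_j}g\big)\mathbf 1_{I_j}$ satisfy
\begin{equation}\label{eq:cells}
\|g-\Pi g\|_1\le\kappa\|g\|_\Hk,\qquad\forall g\in\Hk .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:cells}.
\end{proof}

Suppose that $\kappa<\rho$, and fix such cells. Let $J$ be the set of indices $j$ for which $g\mapsto\int_{I_j}g$ does not vanish on $\Hk$. By \eqref{eq:cells}, this set is not empty. Define $A:\Lone\to\R^J$ by $(Ag)_j=\int_{I_j}g$. Then $|Ag|_1\le\|g\|_1$ on $\Lone$, and $|Ag|_1=\|\Pi g\|_1$ on $\Hk$. Given a level $\eta\ge\kappa$, define the cutoff function
\[
\theta(x)=\min\big\{1,\max\{0,\ x/\eta^2-1\}\big\}.
\]
The next lemma weights the cells so that the directions of $\Bk$ that are larger than $\eta$ are spread evenly with respect to the weights.

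\begin{lemma}\label{lem:density}
Let $0<\kappa\le\eta$ and $\kappa<\rho$. There are weights $p_j>0$, $j\in J$, with sum one, such that the objects
\[
P=\mathrm{diag}(p),\qquad Z=P^{-1/2}A:\Hk\to\R^J,\qquad \Theta=\theta(ZZ^*),\qquad D=\tr\Theta
\]
satisfy
\begin{equation}\label{eq:balance}
\Theta_{jj}=Dp_j,\qquad\forall j\in J.
\end{equation}
Moreover, $d(3\eta)\le D$, and, for all $g\in\Hk$,
\begin{align}
\|g\|_1&\le|Zg|+\kappa\|g\|_\Hk,\label{eq:l1}\\
|Zg|^2&\le(Zg)^\tp\Theta(Zg)+\eta^2\|g\|_\Hk^2.\label{eq:split}
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:density}.
\end{proof}

Condition \eqref{eq:balance} produces a random system that remains uncertain in $\Lone$ until a fixed fraction of $D$ directions has been measured.

\begin{lemma}\label{lem:prior}
In the setting of Lemma~\ref{lem:density}, we have
\begin{equation}\label{eq:Dd}
D\le100\max\{1,d(\eta/16)\}.
\end{equation}
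If $D>0$, there are also an integer $r$ and a linear map $W:\R^r\to\Hk$ with the following properties, where $\xi$ is a standard Gaussian vector in $\R^r$:\\
\emph{i)} $\E\|W\xi\|_\Hk^2\le1$;\\
\emph{ii)} $\|Wx\|_1\le2\eta|x|/\sqrt D$ for all $x\in\R^r$;\\
\emph{iii)} for every $f\in\Lone$ and every matrix $0\preceq\Sigma\preceq\I$ with $\tr(\I-\Sigma)\le D/4$,
\begin{equation}\label{eq:small}
\Prob\big[\|W\Sigma^{1/2}\xi-f\|_1\le\eta/4\big]\le e^{-D/20}.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:prior}.
\end{proof}

The dependence on the confidence level comes from a testing argument.

\begin{lemma}\label{lem:test}
Let a procedure with $n$ samples be $(\eps,\delta)$-accurate, where $0<\delta\le1/8$. Let $g\in\Bk$ satisfy $\|g\|_1>2\eps$. Then $n\ge1$ and
\begin{equation}\label{eq:test}
\mathcal E(g):=\E_0\sum_{i=1}^nL_{v_i}(g)^2\ \ge\ \tfrac23\sigma^2\ln(1/\delta),
\end{equation}
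where $\E_0$ is the expectation when the procedure is run on the zero system.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:test}.
\end{proof}

The last two lemmas serve the upper bound. One replaces a random design by a deterministic design, at a cost that does not depend on the dimension. The other converts an excitation inequality into an error bound.

\begin{lemma}\label{lem:select}
Let $z$ be a random unit vector in $\R^J$ with finitely many values, and let $M=\E zz^\tp$. For every $n$, there are values $z_1,\ldots,z_n$ of $z$, possibly repeated, such that
\[
\I+\sum_{i=1}^nz_iz_i^\tp\succeq\frac n3M .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:select}.
\end{proof}

\begin{lemma}\label{lem:error}
Let $v_1,\ldots,v_n$ be deterministic with $\|v_i\|_\infty\le1$. Suppose that $\Gamma,\lambda>0$ satisfy
\begin{equation}\label{eq:excite}
\|f\|_1^2\le\frac\Gamma n\big(|Lf|^2+\lambda\|f\|_\Hk^2\big),\qquad\forall f\in\Hk.
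\end{equation}
Then, for each $g\in\Bk$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:error}
\|g^\star-g\|_1\le\sqrt{\frac{\Gamma\lambda}n}+\sigma\sqrt{\frac\Gamma n}\Big(\sqrt\Gamma+\sqrt{2\ln(1/\delta)}\Big).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:error}.
\end{proof}

We can now state the main result in terms of the quantity
\[
\Psi(\eps,\delta):=d(\eps)+\frac{\sigma^2}{\eps^2}\,d(\eps)\Big(d(\eps)+\ln\frac1\delta\Big).
\]

\begin{theorem}[Sample Complexity of a Stable Kernel]\label{thm:main}
Let $k$ be a stable Mercer kernel on $\T=\Z_+$ or $\T=\R_+$. For all $\sigma\ge0$, $\eps>0$ and $0<\delta\le1/8$,
\begin{equation}\label{eq:main}
\tfrac1{60}\,\Psi(48\eps,\delta)\ \le\ N(\eps,\delta)\ \le\ \big\lceil4000\,\Psi(\eps/180,\delta)\big\rceil .
\end{equation}
The upper bound is attained by the kernel-based estimate. More precisely, put $a=\eps/180$. If $d(a)=0$, the zero estimate needs no data. Otherwise, for every $n\ge4000\,\Psi(a,\delta)$, there are a sampling period $T_s$ and a deterministic piecewise constant input with values $\pm1$ on $(0,nT_s]$ such that the solution of \eqref{eq:est} with
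\[
t_i=iT_s,\qquad\lambda=2na^2/d(a)
\]
is $(\eps,\delta)$-accurate. The input up to time zero may be any known signal of amplitude at most one.
\end{theorem}

\begin{proof}
We write $\ell=\ln(1/\delta)$, so that $\ell>2$, and treat the two bounds separately.

\textbf{Part I (upper bound):} The case $d(a)=0$ is immediate, so let $d:=d(a)\ge1$. Put $\eta=16a$ and $\kappa=a/\sqrt d$. Since $\kappa\le a<\rho$, Lemmas~\ref{lem:density} and~\ref{lem:prior} apply, and \eqref{eq:Dd} gives $D\le100d$.

We first find $b_1,\ldots,b_n\in\{-1,1\}^J$ such that the vectors $z_i=P^{1/2}b_i$ satisfy
\begin{equation}\label{eq:design}
\Theta\preceq\frac{500d}n\Big(\I+\sum_{i=1}^nz_iz_i^\tp\Big).
\end{equation}
If $D=0$, any choice works. If $D>0$, the positive semidefinite matrix $R=D^{-1}P^{-1/2}\Theta P^{-1/2}$ has unit diagonal by \eqref{eq:balance}. Let $b$ be the vector of signs of a centered Gaussian vector with covariance $R$. The arcsine law gives $\E b_jb_l=\frac2\pi\arcsin R_{jl}$. The power series of $\arcsin x-x$ has nonnegative coefficients, and entrywise powers of $R$ are positive semidefinite. Hence $\E bb^\tp\succeq\frac2\pi R$. The vector $z=P^{1/2}b$ has unit length and satisfies $\E zz^\tp\succeq\frac2{\pi D}\Theta$. Since $3\pi D/2\le500d$, Lemma~\ref{lem:select} yields \eqref{eq:design}.

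Let $f\in\Hk$. We have $z_i^\tp Zf=b_i^\tp Af$ and $500d/n\le1/2$. Inserting \eqref{eq:design} into \eqref{eq:split} and moving the term $\frac12|Zf|^2$ to the left-hand side, we obtain
\begin{equation}\label{eq:Zf}
|Zf|^2\le\frac{1000d}n\sum_{i=1}^n(b_i^\tp Af)^2+512a^2\|f\|_\Hk^2 .
\end{equation}

We now construct the input. Let $T_s=mh$ and $t_i=iT_s$. For $s\in I_j$, set $u_{t_i-s}=(b_i)_j$ if $j\in J$, and $u_{t_i-s}=1$ otherwise. For each $i$, this prescribes $u$ on $((i-1)T_s,iT_s]$, and these intervals are disjoint. By construction, $L_{v_i}(\Pi f)=b_i^\tp Af$. Whatever the earlier values of the input are, \eqref{eq:cells} therefore gives
\[
|b_i^\tp Af|\le|L_{v_i}(f)|+\kappa\|f\|_\Hk .
\]
Since $d\kappa^2=a^2$, it follows from \eqref{eq:Zf} that
\[
|Zf|^2\le\frac{2000d}n|Lf|^2+2512a^2\|f\|_\Hk^2 .
\]
Together with \eqref{eq:l1}, this shows that
\[
\|f\|_1^2\le2|Zf|^2+2a^2\|f\|_\Hk^2\le\frac{4000d}n|Lf|^2+5026a^2\|f\|_\Hk^2 .
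\]
Thus \eqref{eq:excite} holds with $\Gamma=4000d$ and $\lambda=2na^2/d$, because $\Gamma\lambda/n=8000a^2$. The first term in \eqref{eq:error} is at most $90a=\eps/2$. The square of the second term is at most
\[
\frac{\sigma^2\Gamma(2\Gamma+4\ell)}n\le8000\cdot\frac{4000\,\sigma^2d(d+\ell)}n\le8000a^2,
\]
where we used $n\ge4000\Psi(a,\delta)$. So the second term is also at most $\eps/2$, and $g^\star$ is $(\eps,\delta)$-accurate.

\textbf{Part II (lower bound):} Consider an $(\eps,\delta)$-accurate procedure with $n$ samples. Put $\eta=\kappa=16\eps$, and now let $d:=d(3\eta)$. We must show that
\begin{equation}\label{eq:goal}
d+\frac{\sigma^2d(d+\ell)}{9\eta^2}\le60n .
\end{equation}
We may assume that $d\ge1$. Then $\rho>3\eta$, so Lemma~\ref{lem:density} applies and gives $D\ge d$.

\emph{Case 1: $D<20$.} Choose $g\in\Bk$ with $\|g\|_1=\eta$. Since $\mathcal E(g)\le n\eta^2$, Lemma~\ref{lem:test} gives $n\ge1$ and $\sigma^2\ell/\eta^2\le3n/2$. Also, $d\le20\le10\ell$. The left-hand side of \eqref{eq:goal} is therefore at most $20n+\frac{220}9\cdot\frac32n\le60n$.

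\emph{Case 2: $D\ge20$.} Let $G=W\xi/2$, where $W$ is given by Lemma~\ref{lem:prior} and $\xi$ is independent of the seed and the noise. By property i) and Markov's inequality, $\Prob[G\notin\Bk]\le1/4$. Hence, when the procedure is run on the system $G$,
\begin{equation}\label{eq:success}
\Prob\big[\|\hat g-G\|_1\le\eps\big]\ge\tfrac34\cdot\tfrac78>e^{-1}.
\end{equation}
Define $c_i\in\R^r$ by $c_i^\tp x=L_{v_i}(Wx)/2$. Then $y_i=c_i^\tp\xi+w_i$, and $|c_i|^2\le\eta^2/D$ by property ii).

Each $c_i$ is determined by the seed and the earlier outputs. For $\sigma>0$, the conditional density of $\xi$, given the seed and $y$, is therefore proportional to
\[
\exp\Big(-\frac{|x|^2}2-\frac1{2\sigma^2}\sum_{i=1}^n(y_i-c_i^\tp x)^2\Big).
\]
This is a Gaussian density with covariance $\Sigma=(\I+\sigma^{-2}\sum_ic_ic_i^\tp)^{-1}$. For $\sigma=0$, conditioning on one output at a time shows that the conditional law is again Gaussian, and $\Sigma$ is the orthogonal projection onto $\{c_1,\ldots,c_n\}^\perp$. In both cases, $\I-\Sigma$ has rank at most $n$ and eigenvalues in $[0,1]$. For $\sigma>0$, we also have $\I-\Sigma\preceq\sigma^{-2}\sum_ic_ic_i^\tp$. Consequently, for all data,
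\[
\tr(\I-\Sigma)\le\frac n{\max\{1,\sigma^2D/\eta^2\}} .
\]

Suppose that the right-hand side is at most $D/4$. Given the seed and $y$, the element $2(G-\hat g)$ has the law of $W\Sigma^{1/2}\xi'-f$, where $\xi'$ is standard Gaussian and $f\in\Lone$ is fixed. Since $2\eps\le\eta/4$, inequality \eqref{eq:small} bounds the conditional probability of $\|\hat g-G\|_1\le\eps$ by $e^{-D/20}\le e^{-1}$. This contradicts \eqref{eq:success}. We conclude that
\begin{equation}\label{eq:two}
D\le4n,\qquad\sigma^2D^2/\eta^2\le4n .
\end{equation}

It remains to bound the term containing $\ell$. Averaging the function $\mathcal E$ of \eqref{eq:test} over $\xi$ gives
\[
\E\,\mathcal E(G)=\E_0\sum_{i=1}^n|c_i|^2\le n\eta^2/D.
\]
Consider the three events
\[
G\notin\Bk,\qquad\|G\|_1\le2\eps,\qquad\mathcal E(G)>3n\eta^2/D .
\]
Their probabilities are at most $1/4$, $e^{-1}$ and $1/3$, respectively, where the second bound is \eqref{eq:small} with $\Sigma=\I$ and $f=0$. The sum is less than one, so some value of $G$ avoids all three events. Applying Lemma~\ref{lem:test} to this value gives $\sigma^2D\ell/\eta^2\le9n/2$. With \eqref{eq:two} and $d\le D$, the left-hand side of \eqref{eq:goal} is at most $4n+\frac49n+\frac12n\le60n$. This completes the proof.
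\end{proof}

No attempt has been made to optimize the constants. Their independence of the kernel and the noise level gives the following comparison.

\begin{corollary}[Optimality of the Kernel-Based Estimate]\label{cor:opt}
There is a universal constant $C$ with the following property. Let $k$ be a stable Mercer kernel, $\sigma\ge0$ and $0<\delta\le1/8$. Suppose that some procedure with $n$ samples is $(\eps,\delta)$-accurate. Then \eqref{eq:est}, with the same kernel and a suitable weight, deterministic binary input and uniform sampling period, is $(C\eps,\delta)$-accurate with at most $Cn$ samples.
\end{corollary}
\begin{proof}
The lower bound in \eqref{eq:main} gives $4000\Psi(48\eps,\delta)\le240000n$. Apply the second part of Theorem~\ref{thm:main} with accuracy $180\cdot48\eps$, for which $a=48\eps$.
\end{proof}

\section{Consequences for Particular Kernels}
Theorem~\ref{thm:main} reduces a statistical problem to the estimation of $d(\eps)$. Lower estimates follow from the classical argument for the widths of the Euclidean ball in $\ell^1$; see \cite[Ch.~VI]{pinkus}.

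\begin{lemma}\label{lem:width}
Let $\phi_1,\ldots,\phi_m\in\Hk$ be nonzero on pairwise disjoint sets. Assume that $\|\phi_j\|_1\ge\alpha>0$ for all $j$, and that $\|\sum_jx_j\phi_j\|_\Hk\le|x|$ for all $x\in\R^m$. Then $d(\eps)\ge m-\eps^2/\alpha^2$.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:width}.
\end{proof}

Every stable kernel has a finite sample complexity, by Lemma~\ref{lem:cells} and Theorem~\ref{thm:main}. The next result shows that the integrability assumed in \cite{ks} guarantees no rate, whereas the condition studied in \cite{dsri} does.

\begin{corollary}\label{cor:classes}
\emph{i)} For every function $\omega:(0,1)\to\R_+$, there are an integrable kernel on $\Z_+$ and a sequence $\eps_j\to0$ such that $N(\eps_j,1/8)\ge\omega(\eps_j)$ for all $j$ and all $\sigma\ge0$.\\
\emph{ii)} Let $0<\eps\le1/100$. If $\int_\T k(t,t)^{1/2}\dd t\le1$, then
\[
N(\eps,1/8)\le C(\eps^{-2}+\sigma^2\eps^{-6}),
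\]
where $C$ is universal. For each such $\eps$, some kernel on $\Z_+$ in this class satisfies the reverse inequality with another universal positive constant.
\end{corollary}
\begin{proof}
See Appendix~\ref{ap:classes}.
\end{proof}

For an integer $q\ge1$ and $\beta>0$, the \emph{stable spline kernel} of order $q$ is \cite{pdn,survey}
\begin{equation}\label{eq:ss}
k(s,t)=\frac1{((q-1)!)^2}\int_0^{e^{-\beta\max(s,t)}}(e^{-\beta s}-x)^{q-1}(e^{-\beta t}-x)^{q-1}\dd x .
\end{equation}
The case $q=1$ is the tuned/correlated (TC) kernel.

\begin{corollary}\label{cor:ss}
Let $k$ be given by \eqref{eq:ss}, and fix $\sigma>0$ and $0<\delta\le1/8$. As $\eps\to0$, with constants depending on $q,\beta,\sigma,\delta$,
\[
N(\eps,\delta)\asymp
\begin{cases}
\eps^{-2-2/q},&\text{if }\T=\R_+,\\
\eps^{-2}\ln^2(1/\eps),&\text{if }\T=\Z_+ .
\end{cases}
\]
In discrete time, \eqref{eq:est} attains this order also with the consecutive instants $t_i=i$ and a periodic input.
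\end{corollary}
\begin{proof}
See Appendix~\ref{ap:ss}.
\end{proof}

In continuous time, the best accuracy from $n$ samples is thus of order $n^{-1/4}$ for the TC kernel and $n^{-1/3}$ for the second-order stable spline kernel. In discrete time, it is of order $n^{-1/2}\ln n$ for every $q$.

For general kernels, the choice of the sampling period cannot be removed from Theorem~\ref{thm:main}. To see this, let $m$ be a power of two, and let $g$ be the Rudin--Shapiro sign sequence of length $m$ divided by $m$. Then $\|g\|_1=1$, and the frequency response of $g$ is bounded by $\sqrt{2/m}$ \cite{rudin}. Take $k(s,t)=g_sg_t$, $\sigma=2$, $\eps=1/4$ and $\delta=1/8$. The space $\Hk$ is one-dimensional, so $N(\eps,\delta)$ is bounded independently of $m$. However, $n$ consecutive outputs involve fewer than $n+m$ input values, so Parseval's identity gives $\mathcal E(g)\le2(n+m)/m$. Lemma~\ref{lem:test} then forces $n\ge m$ for any accurate experiment with consecutive samples.

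\section{Conclusion}
For systems in the unit ball of a stable RKHS, with bounded inputs, independent Gaussian noise and designed sampling instants, we have determined the number of output samples needed for $\Lone$ identification. Up to universal constants in this number and in the accuracy, it depends on the kernel only through the Kolmogorov dimension. The standard kernel-based estimate attains it with a deterministic binary input, so nonlinear estimation, randomization and feedback can gain only constant factors. The construction uses the kernel, the norm bound and the noise level as prior knowledge. Data-driven tuning and the shortest duration of an accurate experiment are separate questions that are not settled here.

\appendix
\subsection{Proof of Lemma~\ref{lem:cells}}\label{ap:cells}
We first show that $\sup_{g\in\Bk}\int_{t\ge T}|g_t|\dd t\to0$ as $T\to\infty$. If this fails, we can successively choose $g^{(1)},g^{(2)},\ldots\in\Bk$ and disjoint bounded intervals $F_1,F_2,\ldots$ such that $\int_{F_i}|g^{(i)}|\ge\alpha$, for a fixed $\alpha>0$. Let $S=\sum_{i=1}^r\pm g^{(i)}$, with independent symmetric signs. Jensen's inequality gives $\E|S_t|\ge|g^{(i)}_t|$ for all $i$ and $t$. Therefore,
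\[
r\alpha\le\E\|S\|_1\le\rho\big(\E\|S\|_\Hk^2\big)^{1/2}\le\rho\sqrt r,
\]
which is false for large $r$.

Choose an integer $T\ge1$ for which the supremum is at most $\kappa/2$. If $\T=\Z_+$, take $m=T$. If $\T=\R_+$, the reproducing property gives
\[
|g_s-g_t|^2\le k(s,s)-2k(s,t)+k(t,t),\qquad\forall g\in\Bk .
\]
Since $k$ is uniformly continuous on $[0,T]^2$, we can choose $h=T/m$ so small that each $g\in\Bk$ oscillates by at most $\kappa/(2T)$ on each cell. Then $\int_0^T|g-\Pi g|\le\kappa/2$, and \eqref{eq:cells} follows. \qed

\subsection{Proof of Lemma~\ref{lem:density}}\label{ap:density}
Let $K=AA^*$, where $A$ is restricted to $\Hk$. The definition of $J$ ensures that $K_{jj}>0$. Put $\psi(x)=\int_0^x\theta(s)s^{-1}\dd s$. This function is nonnegative, nondecreasing, continuously differentiable and unbounded, and $x\psi'(x)=\theta(x)$. For a vector $p$ with positive entries, define
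\[
S=P^{-1/2}KP^{-1/2}=ZZ^*,\qquad\Phi(p)=\tr\psi(S).
\]
The largest eigenvalue of $S$ is at least $K_{jj}/p_j$, so $\Phi(p)\ge\psi(K_{jj}/p_j)$ for each $j$. Thus $\Phi$ tends to infinity when any $p_j$ tends to zero, and it attains its minimum over the positive probability vectors.

The differential of $\tr\psi(S)$ is $\tr(\psi'(S)\dd S)$. This is clear for polynomials, and it extends to $\psi$ by approximating $\psi$ and $\psi'$ uniformly on compact intervals. If $E_j$ is the projection onto the $j$th coordinate, then $\partial S/\partial p_j=-(E_jS+SE_j)/(2p_j)$. Hence
\[
\frac{\partial\Phi}{\partial p_j}=-\frac{(S\psi'(S))_{jj}}{p_j}=-\frac{\Theta_{jj}}{p_j}.
\]
At the minimizer, these derivatives are all equal. Since $\sum_jp_j=1$, their common value is $-D$, which proves \eqref{eq:balance}.

For $g\in\Hk$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\|\Pi g\|_1=|Ag|_1=\sum_j\sqrt{p_j}\,|(Zg)_j|\le|Zg|,
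\end{equation}
and \eqref{eq:l1} follows from \eqref{eq:cells}. Next, write the singular value decomposition
\begin{equation}\label{eq:svd}
Zg=\sum_ls_l\langle\zeta_l,g\rangle_\Hk\,e_l,
\end{equation}
where $s_l>0$ and the families $(\zeta_l)\subset\Hk$ and $(e_l)\subset\R^J$ are orthonormal. With $\theta_l=\theta(s_l^2)$, we have $\Theta=\sum_l\theta_le_le_l^\tp$ and $D=\sum_l\theta_l$. Since $(1-\theta(x))x\le\eta^2$ for all $x\ge0$, inequality \eqref{eq:split} follows.

Finally, let $\V$ be spanned by the $\zeta_l$ with $s_l^2\ge2\eta^2$. For these indices $\theta_l=1$, so $\dim\V\le D$. For $g\in\Bk$, let $g'$ be its component orthogonal to $\V$ in $\Hk$. Then $|Zg'|\le\sqrt2\eta$, and \eqref{eq:l1} gives $\|g'\|_1\le3\eta$. Thus $d(3\eta)\le D$. \qed

\subsection{Proof of Lemma~\ref{lem:prior}}\label{ap:prior}
We may assume that $D>0$. Order \eqref{eq:svd} so that $\theta_l>0$ exactly for $l=1,\ldots,r$. For these indices $s_l>\eta$. Define
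\[
Wx=\frac\eta{\sqrt D}\sum_{l=1}^r\frac{\sqrt{\theta_l}}{s_l}\,x_l\zeta_l,\qquad\chi(x)=\Big(\frac1D\sum_{l=1}^r\theta_lx_l^2\Big)^{1/2}.
\]
Then $\|Wx\|_\Hk\le\chi(x)$ and $|ZWx|=\eta\chi(x)$. By \eqref{eq:l1}, we also have $\|Wx\|_1\le2\eta\chi(x)$. Since $\E\chi(\xi)^2=1$ and $\chi(x)\le|x|/\sqrt D$, properties i) and ii) follow.

To prove iii), let $\gamma_j^\tp$ be the $j$th row of the matrix $ZW$. We have $ZW(ZW)^\tp=\eta^2\Theta/D$ and $(ZW)^\tp ZW=\eta^2\mathrm{diag}(\theta_l)/D$. By \eqref{eq:balance},
\[
|\gamma_j|^2=\eta^2p_j,\qquad\sum_j\gamma_j\gamma_j^\tp\preceq\frac{\eta^2}D\I .
\]
In particular, $(\gamma_j^\tp\Sigma\gamma_j)^{1/2}\le\eta\sqrt{p_j}$. Therefore,
\begin{align*}
\E|AW\Sigma^{1/2}\xi|_1
&=\sqrt{\frac2\pi}\sum_j\sqrt{p_j}\,(\gamma_j^\tp\Sigma\gamma_j)^{1/2}
\ge\sqrt{\frac2\pi}\,\frac1\eta\sum_j\gamma_j^\tp\Sigma\gamma_j\\
&\ge\sqrt{\frac2\pi}\,\eta\Big(1-\frac{\tr(\I-\Sigma)}D\Big)\ge0.59\,\eta .
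\end{align*}
Let $\varphi(x)=|AW\Sigma^{1/2}x-Af|_1$. Since $\varphi(x)+\varphi(-x)\ge2|AW\Sigma^{1/2}x|_1$, we have $\E\varphi(\xi)\ge0.59\eta$. By \eqref{eq:cs}, the function $\varphi$ is Lipschitz with constant $\eta/\sqrt D$. Moreover, $\|W\Sigma^{1/2}x-f\|_1\ge\varphi(x)$. Hence \eqref{eq:conc} bounds the probability in \eqref{eq:small} by $\exp(-0.34^2D/2)\le e^{-D/20}$.

It remains to prove \eqref{eq:Dd}. Let $\V$ be a subspace of dimension $d=d(\eta/16)$ that approximates $\Bk$ within $\eta/16$. With probability at least $1/2$, we have $\chi(\xi)\le2$, and thus $\|W\xi\|_\Hk\le2$ and $\|W\xi\|_1\le4\eta$. On this event, $W\xi$ is within $\eta/8$ of an element of $\V$ whose norm is at most $33\eta/8$. By comparison of volumes, the ball of radius $33\eta/8$ in $\V$ has an $\eta/8$-net with at most $(1+2\cdot33)^d=67^d$ points. Applying \eqref{eq:small} with $\Sigma=\I$ to each point of the net gives
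\[
\tfrac12\le67^de^{-D/20}.
\]
Therefore $D\le20(d\ln67+\ln2)\le100\max\{1,d\}$. \qed

\subsection{Proof of Lemma~\ref{lem:test}}\label{ap:test}
Let $F$ be the event $\|\hat g\|_1>\eps$. Accuracy at the systems $0$ and $g$ gives $\Prob_0[F]\le\delta$ and $\Prob_g[F^c]\le\delta$. This is impossible for $n=0$, since the two laws then coincide. For $\sigma=0$, inequality \eqref{eq:test} is trivial. For $\sigma>0$, the conditional laws of $y_i$, given the seed and the earlier outputs, are Gaussian with variance $\sigma^2$ and with means $0$ and $L_{v_i}(g)$. The chain rule gives $\mathrm{KL}(\Prob_0\|\Prob_g)=\mathcal E(g)/(2\sigma^2)$. By \eqref{eq:bh} and $\delta\le1/8$,
\[
\frac{\mathcal E(g)}{2\sigma^2}\ge\ln\frac1{4\delta}\ge\frac13\ln\frac1\delta,
\]
which is \eqref{eq:test}. \qed

\subsection{Proof of Lemma~\ref{lem:select}}\label{ap:select}
We choose the vectors one at a time so that
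\[
X_i:=\I+\sum_{l=1}^iz_lz_l^\tp-\frac i3M\succ0,\qquad\tr(MX_i^{-1})\le1 .
\]
This holds for $i=0$, since $\tr M=1$. Suppose that it holds for $i$, and let $\mu_l\ge0$ be the eigenvalues of $X_i^{-1/2}MX_i^{-1/2}$. Their sum is at most one. Hence $Y=X_i-M/3$ is positive definite, and $Y^{-1}M$ has eigenvalues $\nu_l=\mu_l/(1-\mu_l/3)$. Consequently,
\[
\sum_l\nu_l\le\frac32,\qquad\Delta:=\sum_l(\nu_l-\mu_l)=\frac13\sum_l\mu_l\nu_l\le\frac13\sum_l\nu_l^2 .
\]
It follows that
\[
\E\big[z^\tp Y^{-1}MY^{-1}z-\Delta(1+z^\tp Y^{-1}z)\big]=\sum_l\nu_l^2-\Delta\Big(1+\sum_l\nu_l\Big)\ge0 .
\]
Choose a value $z_{i+1}$ at which the expression in brackets is nonnegative. Then $X_{i+1}=Y+z_{i+1}z_{i+1}^\tp\succ0$, and the Sherman--Morrison formula gives
\[
\tr(MX_{i+1}^{-1})=\sum_l\nu_l-\frac{z_{i+1}^\tp Y^{-1}MY^{-1}z_{i+1}}{1+z_{i+1}^\tp Y^{-1}z_{i+1}}\le\sum_l\nu_l-\Delta=\sum_l\mu_l\le1 .
\]
The claim follows from $X_n\succ0$. \qed

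\subsection{Proof of Lemma~\ref{lem:error}}\label{ap:error}
Put $Q=L^*L+\lambda\I$. Then \eqref{eq:excite} reads $\|f\|_1\le\sqrt{\Gamma/n}\,\|Q^{1/2}f\|_\Hk$. With $w=(w_i)_{i=1}^n$, Theorem~\ref{thm:known} gives
\[
Q^{1/2}(g^\star-g)=-\lambda Q^{-1/2}g+Q^{-1/2}L^*w .
\]
The first term has norm at most $\sqrt\lambda$. To bound the second, let $\phi_i\in\Hk$ represent the functional $L_{v_i}$. Since $|L_{v_i}(f)|\le\|f\|_1$,
\[
\|Q^{-1/2}\phi_i\|_\Hk=\sup_{f\ne0}\frac{|L_{v_i}(f)|}{\|Q^{1/2}f\|_\Hk}\le\sqrt{\frac\Gamma n}.
\]
Therefore $\E\|Q^{-1/2}L^*w\|_\Hk^2=\sigma^2\sum_i\|Q^{-1/2}\phi_i\|_\Hk^2\le\sigma^2\Gamma$. The operator $Q^{-1/2}L^*$ has norm at most one. By \eqref{eq:conc}, with probability at least $1-\delta$,
\[
\|Q^{-1/2}L^*w\|_\Hk\le\sigma\sqrt\Gamma+\sigma\sqrt{2\ln(1/\delta)} .
\]
Applying \eqref{eq:excite} to $f=g^\star-g$ proves \eqref{eq:error}. \qed

\subsection{Proof of Lemma~\ref{lem:width}}\label{ap:width}
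Let $\V$ have dimension $d=d(\eps)$ and approximate $\Bk$ within $\eps$. We may assume that $d<m$. For $x\in[-1,1]^m$, put $v(x)=\sum_jx_j\sign(\phi_j)$, where $\sign(0)=0$. Then $\|v(x)\|_\infty\le1$. The vectors $x$ for which $L_{v(x)}$ vanishes on $\V$ form a nonempty polytope. Let $x$ be one of its extreme points. At most $d$ coordinates of $x$ lie in $(-1,1)$, since otherwise they could be perturbed in both directions while preserving the $d$ linear constraints. Thus $|x|^2\ge m-d$. The element $g=\sum_jx_j\phi_j/|x|$ belongs to $\Bk$, and so
\[
\eps\ge L_{v(x)}(g)=\frac1{|x|}\sum_jx_j^2\|\phi_j\|_1\ge\alpha\sqrt{m-d}.
\]
This proves the claim. \qed

\subsection{Proof of Corollary~\ref{cor:classes}}\label{ap:classes}
\emph{i)} For $j\ge1$, define $\eps_j>0$ by $(48\eps_j)^2=2^{-j-1}$, and choose a positive integer $m_j\ge120\,\omega(\eps_j)$. Partition $\Z_+$ into blocks of sizes $m_j$. Let $k$ be diagonal, with value $2^{-j}/m_j$ on block $j$. This kernel is integrable. Lemma~\ref{lem:width}, applied to the normalized unit pulses of block $j$ with $\alpha^2=2^{-j}/m_j$, gives $d(48\eps_j)\ge m_j/2$. The claim follows from \eqref{eq:main}.

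\emph{ii)} Put $\pi_t=k(t,t)^{1/2}$. Every $g\in\Hk$ vanishes where $\pi_t=0$. Define $Vg=g/\sqrt\pi$ on the set where $\pi_t>0$. For an orthonormal basis $(\zeta_l)$ of $\Hk$, we have $\sum_l\zeta_l(t)^2=\pi_t^2$. Thus $V:\Hk\to\mathscr L^2$ has squared Hilbert--Schmidt norm $\int\pi\le1$, and at most $\eps^{-2}$ of its singular values exceed $\eps$. Also, $\|g\|_1\le\|Vg\|_2$ by the Cauchy--Schwarz inequality. Projecting onto the corresponding singular vectors in $\Hk$ shows that $d(\eps)\le\eps^{-2}$ for every $\eps>0$. The upper bound follows from \eqref{eq:main}.

For the reverse inequality, let $m=\lfloor\frac12(48\eps)^{-2}\rfloor\ge1$. Let $k$ be diagonal, with $m$ diagonal entries equal to $m^{-2}$ and all others zero. Then $\sum_tk(t,t)^{1/2}=1$. Lemma~\ref{lem:width} with $\alpha=1/m$ gives $d(48\eps)\ge m/2$, and \eqref{eq:main} completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:ss}}\label{ap:ss}
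Let $\mathscr S$ be the Sobolev space of order $q$ on $[0,1]$ with boundary conditions $f(0)=\cdots=f^{(q-1)}(0)=0$ and norm $\|f^{(q)}\|_2$. The elements of $\Hk$ are the functions $g_t=f(e^{-\beta t})$ with $f\in\mathscr S$, and $\|g\|_\Hk$ is the least norm of such an $f$. For $\T=\R_+$, see \cite{fang}; the discrete-time space is obtained by restriction to $\Z_+$. Taylor's formula gives $|f(x)|\le x^{q-1/2}\|f^{(q)}\|_2$.

Fix a smooth function $\chi$ with compact support in $(0,1)$, $\chi(1/2)\ne0$ and $\|\chi^{(q)}\|_2=1$. To an interval $(x_0,x_0+b)\subseteq(0,1)$, associate the bump $b^{q-1/2}\chi((x-x_0)/b)$. Bumps on disjoint intervals are orthonormal in $\mathscr S$. Below, $c$ and $C$ are positive constants that depend on $q$ and $\beta$.

\textbf{Case I ($\T=\R_+$):} Here $\|g\|_1=\beta^{-1}\int_0^1|f(x)|x^{-1}\dd x$. The bumps on $m$ disjoint intervals of length $1/m$ satisfy Lemma~\ref{lem:width} with $\alpha=cm^{-q-1/2}$. Hence $d(\eps)\ge m/2$ whenever $m^{2q}\le c^2/(2\eps^2)$.

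For the upper estimate, let $\|f^{(q)}\|_2\le1$ and $x_j=(j/m)^3$. On $F_j=[x_{j-1},x_j]$, approximate $f$ by its Taylor polynomial of degree $q-1$ at $x_{j-1}$. This polynomial is zero on $F_1$, so the approximants give a subspace of $\Lone$ of dimension at most $qm$. The length of $F_j$ is at most $3j^2/m^3$, and $\int_{F_j}x^{-1}\dd x\le6/j$ for $j\ge2$. The contribution of $F_j$ to the $\Lone$ error is therefore at most
\[
Cj^{-1}(j^2/m^3)^{q-1/2}\|f^{(q)}\|_{L^2(F_j)} .
\]
The same bound holds for $j=1$, by integrating $x^{q-3/2}$ over $F_1$. By the Cauchy--Schwarz inequality, the total error is at most
\[
C\Big(m^{3-6q}\sum_{j=1}^mj^{4q-4}\Big)^{1/2}\le Cm^{-q}.
\]
Thus $d(\eps)\asymp\eps^{-1/q}$, and \eqref{eq:main} gives the stated order.

\textbf{Case II ($\T=\Z_+$):} The bound on $|f(x)|$ gives
\[
\tau_m:=\sup_{g\in\Bk}\sum_{t\ge m}|g_t|\le Ce^{-\beta m/2},
\]
so $d(\eps)\le C\ln(1/\eps)$ for small $\eps$. Conversely, for $j=1,\ldots,m$, take the bump on the interval with center $e^{-\beta j}$ and length $(1-e^{-\beta})e^{-\beta j}$. These intervals are disjoint, and the $j$th bump gives an impulse response that is nonzero only at $t=j$. Lemma~\ref{lem:width} applies with $\alpha=ce^{-\beta qm}$, and it gives $d(\eps)\ge m-1$ when $\eps\le\alpha$. Thus $d(\eps)\asymp\ln(1/\eps)$, and \eqref{eq:main} gives the stated order.

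Finally, consider consecutive sampling. Let $m=2^r-1\ge3$, let $u$ be a $\{0,1\}$-valued maximum length sequence of period $m$, and let $n$ be a multiple of $m$. The circulant matrix $U$ of one period satisfies $U^\tp U=\frac{m+1}4(\I+\mathbf 1\mathbf 1^\tp)$, where $\mathbf 1$ is the vector of ones \cite{golomb}. For $g\in\Hk$, let $g'$ be its truncation to $t<m$. Then
\[
|Lg'|^2\ge\frac n4\sum_t(g'_t)^2\ge\frac n{4m}\|g'\|_1^2,\qquad|Lg'|\le|Lg|+\sqrt n\,\tau_m\|g\|_\Hk .
\]
Hence $\|g\|_1\le2\sqrt{m/n}\,|Lg|+3\sqrt m\,\tau_m\|g\|_\Hk$. By the Cauchy--Schwarz inequality, \eqref{eq:excite} holds with $\Gamma=13m$ and any $\lambda\ge n\tau_m^2$. Choose $m\asymp\ln(1/\eps)$ with $52m\tau_m^2\le\eps^2$, and put $\lambda=n\eps^2/(52m)$. The first term in \eqref{eq:error} equals $\eps/2$. The second is at most $\eps/2$ for a suitable $n\asymp m^2/\eps^2$. \qed

\end{document}
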